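# The Decompositions of a Convex Constraint Set. Sharp Bounds and Uniqueness of the Hierarchy in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of González, Rofman and Reyero for variational inequalities starts from a partition of the constraint set into convex pieces, subject to several hypotheses. We ask how many such partitions one set can have. For a compact convex set of dimension $n$ and an intermediate variable of dimension $k$, $0<k<n$, there are at most $\binom nk$, with equality exactly for parallelotopes. If the Lipschitz hypothesis on the affine sections is omitted, the sharp bound is the Stirling number $S(n+1,k+1)$, with equality exactly for simplices. The first bound comes from a theorem of Jordan–Hölder type. In finite dimension the partitions of the method belong to a finite distributive lattice, which they exhaust for polytopes, and all maximal hierarchies in this lattice use the same constraint sets. In Hilbert spaces we prove that any two partitions of the method commute.

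**Key-words:** variational inequalities, decomposition methods, hierarchical optimization, projected faces property, distributive lattices.

## 1 Introduction

This work counts the ways in which the decomposition method of González, Rofman and Reyero [4] can be applied to a given convex set. In that method the constraint set of a symmetric variational inequality is written as

$$K=\bigcup_{x\in K_I}\hat K(x), \tag{1}$$

and the energy $J$ is minimized in two stages:

$$\min_{v\in K}J(v)=\min_{x\in K_I}\ \min_{v\in\hat K(x)}J(v). \tag{2}$$

The family (1) is a datum in [4]. An affine section must pass through each point of $K$, and it must be a Lipschitz function of that point. A user of the method, however, is given only $K$. How many families (1) are available? Does repeated use of (2) lead to the same subproblems, whatever choices are made? Even finiteness is not evident, since $K$ may have a continuum of faces.

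Related structures appear under other names. For polytopes, Conforti and Pashkovich [3], following Kaibel and Pashkovich [7], proved that the existence of the sections is equivalent to Margot's projected faces property [9]. Gorokhovik [5] studied the sections of affine families of compact convex sets. For unit balls one meets the semi-$L$-summands of Lima [8]. Deformed products [1] and polytope bundles [10] are polyhedral constructions of the same kind.

Our questions have known answers in two special cases. When $K_I$ is a simplex, (1) is a Cayley structure (see [6]), and the Stirling bound below follows at once by restriction to an affine basis of extreme points. When $K$ is split into direct summands, the finest splitting is unique by a theorem of Gruber (see [12], Section 3.2 and its notes). We know of no earlier answer for general families (1).

For compact convex sets of finite dimension we obtain:

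- the sharp bound on the number of decompositions, without and with the Lipschitz hypothesis, and the cases of equality (Theorems 1 and 4);
- a canonical partial order on blocks of variables that describes a class of decompositions which we call regular, and the uniqueness of the corresponding hierarchy (Theorems 2 and 3).

Every decomposition satisfying the hypotheses of [4] is regular, and for polytopes the converse holds. Uniqueness of the hierarchy fails if only the existence of sections is required.

Section 2 recalls the problem and the hypotheses. Section 3 contains the results, ending with a commutation theorem valid in any Hilbert space. The Appendix proves the geometric properties on which they rest.

## 2 Variational problem

Let $K$ be a nonempty, bounded, closed and convex subset of a Hilbert space $V$. Let $f\in V$, and let $A$ be a linear operator with $(Av,v)\ge\alpha\|v\|^2$, $\alpha>0$, and $\|A\|\le\beta$. We look for $\bar u\in K$ with

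$$(A\bar u-f,v-\bar u)\ge0\qquad\forall v\in K. \tag{3}$$

For symmetric $A$, this means that $\bar u$ minimizes $J(v)=\frac12(Av,v)-(f,v)$ on $K$.

In (1), $K_I$ is a bounded, closed and convex subset of a Hilbert space $X_I$. The sets $\hat K(x)$, called *fibres*, are nonempty, closed and convex. Hypotheses (7)–(11) of [4] are the following.

**(H1)** $\lambda\hat K(x)+(1-\lambda)\hat K(y)\subset\hat K(\lambda x+(1-\lambda)y)$ for $0<\lambda<1$.

**(H2)** $\hat K$ is Lipschitz for the Hausdorff distance, and there is $\gamma>0$ with $\|u-v\|\ge\gamma\|x-y\|$ for all $u\in\hat K(x)$, $v\in\hat K(y)$.

**(H3)** For each $v\in\hat K(x)$ there is a bounded linear operator $T_v:X_I\to V$ with $s_v(y):=v+T_v(y-x)\in\hat K(y)$ for all $y\in K_I$.

**(H4)** $\|T_u-T_v\|\le C\|u-v\|$ for all $u,v\in K$.

**Definition 1** *A decomposition is* admissible *if it satisfies (H1)–(H3), and* Lipschitz *if it satisfies (H1)–(H4). Two decompositions are identified when they have the same fibres.*

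By (H1) and (H2), the map $\pi:K\to K_I$ that sends $\hat K(x)$ to $x$ is well defined, affine and Lipschitz.

## 3 Number and structure of the decompositions

Except in section 3.7, $K$ has finite dimension $n$.

### 3.1 Preliminary definitions

For a convex set $Y$, we write $D(Y)$ for the span of $Y-Y$ and $\operatorname{ri}Y$ for its relative interior. Faces are nonempty and need not be exposed. We use the elementary facts of [12]. In particular, a face of $Y$ is the intersection of $Y$ with the affine hull of that face. Also, a nonnegative affine function that vanishes at a point of $\operatorname{ri}Y$ vanishes on $Y$.

For a subspace $W\subset D(K)$, let $\pi_W:K\to K/W$ be the projection along $W$. Its fibres are the sets $K\cap(v+W)$. A fibre over $\operatorname{ri}(K/W)$ is called *interior*. Such a fibre $Y$ meets $\operatorname{ri}K$ and satisfies $D(Y)=W$.

**Definition 2** *A* section *is an affine map $s:K/W\to K$ with $\pi_W\circ s=\mathrm{id}$. The subspace $W$ is* admissible *if every $v\in K$ lies in the image of a section $s_v$. It is* Lipschitz *if $v\mapsto s_v$ can be chosen Lipschitz.*

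**Remark 1** *Taking for $W$ the kernel of the linear part of $\pi$ identifies Definitions 1 and 2, and $K_I$ with $K/W$. For an admissible $W$, hypothesis (H2) is automatic: the sections form a bounded set in a finite-dimensional space, so they are uniformly Lipschitz.*

Let $E$ be the space of affine functions on $K$, and let $E_W$ consist of those that are constant on the fibres of $\pi_W$. Then

$$E_{U+W}=E_U\cap E_W,\qquad E_{U\cap W}=E_U+E_W. \tag{4}$$

For $\varphi\in E$ we put

$$M_W\varphi(v)=\max\{\varphi(u):u\in K\cap(v+W)\}.$$

Clearly $M_W(\varphi+\eta)=M_W\varphi+\eta$ for $\eta\in E_W$. For a subspace $W_i$ we write $\pi_i$, $E_i$, $M_i$.

**Definition 3** *An admissible subspace is* regular *if any two elements of $E$ that have a common maximizer on one fibre have a common maximizer on every fibre.*

The subspaces $0$ and $D(K)$ are always Lipschitz and regular. A triangle has three admissible lines, none of them regular.

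**Remark 2** *The Appendix, which does not depend on the theorems below, shows the following. A subspace $W$ is admissible if and only if $\pi_W$ maps faces onto faces, or equivalently $M_WE\subset E$ (Proposition 2). Sums of admissible subspaces are admissible (Proposition 3). Lipschitz subspaces are regular, and the converse holds for polytopes (Proposition 6).*

### 3.2 The number of admissible decompositions

Let $N_k(K)$ be the number of admissible subspaces with $\dim K/W=k$. Let $S(m,j)$ be the number of partitions of $m$ objects into $j$ nonempty blocks.

**Theorem 1** *If $0<k<n$, then*

$$N_k(K)\le S(n+1,k+1),$$

*with equality if and only if $K$ is a simplex. In particular, the total number of admissible decompositions is at most the Bell number $B_{n+1}$.*

**Proof.** If $K$ is a simplex, each partition of its vertices into $k+1$ blocks defines an affine map onto a $k$-simplex that sends faces onto faces. Different partitions give different kernels. So $N_k(K)\ge S(n+1,k+1)$ in this case.

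*The bound.* We use induction on $n$, noting that $N_0=N_n=1$ and that $N_j=0$ for $j\notin[0,n]$. Let $F$ be a maximal proper face of $K$, of dimension $n-c$. If $W$ is admissible, then $W'=W\cap D(F)$ is admissible for $F$ (Lemma 1). By Proposition 4 there are two possibilities:

- $W=W'$ and $\dim F/W'=k-c$;
- $\dim F/W'=k$, and $W$ is the kernel of one of at most $\mu$ extensions $K\to F/W'$ of the projection of $F$. Here $\mu=k+1$ if $c=1$, and $\mu=1$ if $c\ge2$.

By induction, $N_{k-c}(F)\le S(n-c+1,k-c+1)\le S(n,k)$ and $N_k(F)\le S(n,k+1)$. Hence

$$N_k(K)\le N_{k-c}(F)+\mu N_k(F)\le S(n,k)+(k+1)S(n,k+1)=S(n+1,k+1). \tag{5}$$

*The case of equality.* Since $S(n,k+1)>0$, equality in (5) forces $c=1$, and both $N_{k-1}(F)$ and $N_k(F)$ attain their bounds. Therefore $F$ is a simplex. This is trivial for $n=2$. For $n\ge3$ it follows by induction, because $k-1$ or $k$ lies strictly between $0$ and $n-1$. All admissible subspaces of $F$ thus come from partitions of its $n$ vertices.

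Equality also forces each subspace given by a partition into $k$ blocks to be admissible for $K$. As $k<n$, these subspaces span $D(F)$, so $D(F)$ is admissible by Proposition 3. Its projection sends extreme points to endpoints of a segment. Hence some $\ell\in E$ equals $0$ on $F$ and $1$ at every extreme point of $K$ outside $F$.

Finally, each $W'$ given by a partition into $k+1$ blocks must have $k+1$ distinct extensions. They have the form $\pi_j=\pi_0+\ell\,d_j$, $0\le j\le k$, with distinct vectors $d_j$. If $v\notin F$ is extreme, the points $\pi_0v+d_j$ are distinct extreme points of the $k$-simplex $F/W'$, so they are all its vertices. Averaging over $j$ shows that $\pi_0v$ does not depend on $v$.

Two such points $v,v'$ therefore satisfy $v-v'\in W'$ for every $W'$ of this kind. These subspaces have intersection $0$, because each vertex of $F$ is a singleton block of some partition into $k+1$ blocks. So there is only one extreme point outside $F$, and $K$ is a simplex. □

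### 3.3 The lattice of regular decompositions

A subset $Z$ of a partially ordered set is a *lower set* if $q<p\in Z$ implies $q\in Z$.

**Theorem 2**

1. *The regular subspaces form a finite distributive lattice under sum and intersection.*
2. *There are a finite partially ordered set $P$, unique up to isomorphism, and nonzero subspaces $V_p$ with $D(K)=\bigoplus_{p\in P}V_p$, such that the regular subspaces are exactly the spaces $W_Z=\bigoplus_{p\in Z}V_p$ with $Z$ a lower set.*

**Proof.** Replacing $\varphi$ by $\varphi-M_W\varphi$ does not change its maximizers on the fibres. So an admissible $W$ is regular if and only if $M_W(\varphi+\psi)=0$ whenever $M_W\varphi=M_W\psi=0$ and $\varphi,\psi$ have a common zero.

Let $W_1,W_2$ be regular, $W=W_1+W_2$ and $U=W_1\cap W_2$. Proposition 5 gives

$$M_1M_2=M_W,\qquad M_1E_2\subset E_1\cap E_2. \tag{6}$$

*The sum.* We know that $W$ is admissible. Let $M_W\varphi=M_W\psi=0$ and $\varphi(v)=\psi(v)=0$. The four functions $\varphi,\psi,M_2\varphi,M_2\psi$ attain their maximum $0$ at $v$. Using the regularity of $W_2$ and then that of $W_1$,

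$$M_W(\varphi+\psi)=M_1(M_2\varphi+M_2\psi)=M_1M_2\varphi+M_1M_2\psi=0.$$

*The intersection.* Let $Y$ be the fibre of $\pi_1$ through an extreme point of $K$. It is a face, and $D(Y)=W_1$ by Proposition 5. By Lemma 1, $U=W_2\cap D(Y)$ is admissible for $Y$. Condition 4 of Proposition 2 refers only to common maximizers, so it passes from $Y$ to every fibre of $\pi_1$. By Lemma 1 again, $U$ is admissible for $K$.

Now let $M_U\varphi=M_U\psi=0$, where $\varphi,\psi$ have a common zero, and put $\chi=M_U(\varphi+\psi)$. For $i=1,2$ we have $M_i\varphi=M_i\psi=0$, and so $M_i\chi=M_i(\varphi+\psi)=0$. By (4), $\chi=\eta_1+\eta_2$ with $\eta_i\in E_i$. From $M_1\chi=0$ and (6) we get $\eta_1=-M_1\eta_2\in E_2$. Thus $\chi\in E_2$, and $\chi=M_2\chi=0$. So $U$ is regular.

*Distributivity.* Let $W_3$ also be regular, and let $\eta_1=\eta_2+\eta_3$ with $\eta_i\in E_i$. Applying $M_1$ to $\eta_1-\eta_2=\eta_3$ gives $\eta_1=M_1\eta_3-M_1(-\eta_2)$. By (6),

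$$E_1\cap(E_2+E_3)=(E_1\cap E_2)+(E_1\cap E_3). \tag{7}$$

By (4) the lattice is distributive, and by Theorem 1 it is finite.

*The blocks.* Let $(W_p)_{p\in P}$ be the nonzero regular subspaces that are not sums of two smaller regular subspaces, ordered by inclusion. Birkhoff's theorem [2] states that $Z\mapsto W_Z=\sum_{p\in Z}W_p$ is an isomorphism from the lattice of lower sets onto our lattice, and that the lattice determines $P$.

Let $V_p$ be a complement of $W_{\{q:\,q<p\}}$ in $W_p$. If $Z$ and $Z\cup\{p\}$ are lower sets and $p\notin Z$, then $W_Z\cap W_p=W_{\{q:\,q<p\}}$. Hence $W_{Z\cup\{p\}}=W_Z\oplus V_p$, and part 2 follows by induction on $|Z|$. □

### 3.4 Uniqueness of the hierarchical optimization

We translate $K$ so that it lies in $D(K)$, and write $v=\sum_pv_p$ with $v_p\in V_p$. By Theorem 2, the maximal chains of regular subspaces correspond to the enumerations $p_1,\dots,p_r$ of $P$ in which each element precedes all smaller ones. In particular, they all have the same length. They also give the same constraint sets.

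**Theorem 3** *There are compact convex sets $C_p(v)\subset V_p$, defined for $v\in K$ and depending only on $(v_q)_{q>p}$, with the following property. For every enumeration as above,*

$$\{u_{p_j}:\ u\in K,\ u_{p_i}=v_{p_i}\ \text{for } i<j\}=C_{p_j}(v),\qquad 1\le j\le r.$$

*Consequently, every maximal chain of regular subspaces turns (2) into*

$$\min_KJ=\min_{v_{p_1}\in C_{p_1}}\ \min_{v_{p_2}\in C_{p_2}(v)}\cdots\min_{v_{p_r}\in C_{p_r}(v)}J(v),$$

*with the same sets $C_p$.*

**Proof.** Put $C_p(v)=\{u_p:u\in K\cap(v+W_p)\}$. Let $Z$ and $Z\cup\{p\}$ be lower sets with $p\notin Z$. The component $u_p$ is determined by the class of $u$ modulo $W_Z$. So Proposition 5, applied to $W_p$ and $W_Z$, gives

$$C_p(v)=\{u_p:u\in K\cap(v+W_{Z\cup\{p\}})\}.$$

The choice $Z=\{q:q\not\ge p\}$ shows that $C_p(v)$ depends only on $(v_q)_{q>p}$. The choice $p=p_j$, $Z=\{p_{j+1},\dots,p_r\}$ gives the stated identity. □

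**Remark 3** *A direct sum $K=K_1+K_2$ gives two complementary regular subspaces, hence two complementary lower sets. Theorem 3 gives the converse. So the directly indecomposable summands of $K$ correspond to the connected components of $P$, and we recover their uniqueness.*

**Example 1 (every finite order occurs).** Given $P$, consider the deformed cube (compare [1])

$$K=\Big\{v\in\mathbb R^P:\ 0\le v_p\le1+\sum_{q>p}v_q\ \ \forall p\Big\}.$$

Write $v_p=t_p(1+\sum_{q>p}v_q)$. If $Z$ is a lower set, fixing $(t_p)_{p\in Z}$ defines a section through $v$ for the subspace $\operatorname{span}\{e_p:p\in Z\}$. This section depends smoothly on $v$, so the subspace is Lipschitz.

Conversely, let $W$ be regular. Its fibre through any vertex is a face with direction space $W$. The vertex $0$ shows that $W=\operatorname{span}\{e_p:p\in Z\}$ for some subset $Z$. Suppose that $p<q$, $q\in Z$ and $p\notin Z$. The fibre through the vertex $e_p$ contains $e_p+e_q$, the midpoint of the points $e_q$ and $2e_p+e_q$ of $K$. It does not contain $e_q$, so it is not a face. Hence $Z$ is a lower set.

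**Example 2 (admissible hierarchies are not unique).** This example is of the same kind as Example 3.5 of [6]. Let $K\subset\mathbb R^4$ be the convex hull of

$$a_0=(0,0,1,0),\quad a_{1,2}=(\pm1,0,0,0),\quad b_0=(0,0,1,1),\quad b_{1,2}=(0,\pm1,0,1).$$

Their only affine relation is $2a_0-a_1-a_2=2b_0-b_1-b_2$. An affine map that sends these points onto the vertices of a simplex is admissible, by condition 3 of Proposition 2. We also note that an admissible line of a polytope is parallel to all its facets but two, since each nonparallel facet must cover the whole projection.

The last coordinate maps $K$ onto a segment. The middle fibre is homothetic to

$$\{|x|\le1,\ |y|\le1,\ 0\le z\le2-|x|-|y|\}.$$

A plane contains at most six of its nine facet normals $\pm e_1,\pm e_2,-e_3,(\pm1,\pm1,1)$, so it has no admissible line. Every nonzero linear form takes at least three values on its vertices $(\pm1,\pm1,0)$, $(\pm1,0,1)$, $(0,\pm1,1)$, $(0,0,2)$, so it has no admissible plane. By Lemma 1, $K$ has a maximal chain of admissible subspaces of dimensions $0,3,4$.

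Now send $a_i$ and $b_i$ to the $i$-th vertex of a triangle. The central fibre $\frac13\sum_i[a_i,b_i]$ is a hexagon, which has no admissible line. The triangle has one. So $K$ also has a maximal chain of dimensions $0,2,3,4$.

### 3.5 The number of Lipschitz decompositions

**Theorem 4**

1. *If $0<k<n$, there are at most $\binom nk$ Lipschitz decompositions with $\dim K_I=k$. Equality holds if and only if $K$ is a parallelotope.*
2. *The sum of two Lipschitz subspaces is Lipschitz. Hence every subspace of $D(K)$ contains a greatest Lipschitz subspace.*

Part 2 means that any prescribed linear interface variable has a unique smallest enlargement that satisfies the hypotheses of [4].

**Proof.** 1. Choose a basis in each $V_p$. Every Lipschitz subspace is regular, so it is a coordinate subspace for the resulting basis. This gives the bound.

If equality holds, all coordinate subspaces of codimension $k$ are regular. By intersection, so are all the axes. Then $P$ consists of $n$ incomparable elements and the sets $C_p$ are fixed segments. By Theorem 3, $K$ is their sum. The converse is clear.

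2. Let $W_1,W_2$ be Lipschitz, with sections $s^1_v,s^2_v$, and let $W=W_1+W_2$. Denote by $\bar x$ the image in $K/W$ of $x\in K/W_1$. By Lemma 1 we can fix a section $t:K/W\to K/W_2$.

By Proposition 5, $(x,t(\bar x))$ belongs to $(\pi_1,\pi_2)(K)$. The kernel of $(\pi_1,\pi_2)$ is $W_1\cap W_2$, which is admissible by Theorem 2. Composing with one of its sections, we get an affine map $\sigma:K/W_1\to K$ with $\pi_1\sigma(x)=x$ and $\pi_2\sigma(x)=t(\bar x)$. For $v\in K$ and $x=\pi_1v$, put

$$s_v=s_v^1\circ\pi_1\circ s^2_{\sigma(x)}\circ t.$$

Each factor preserves classes modulo $W$, so $s_v$ is a section of $\pi_W$. It satisfies $s_v(\bar x)=s_v^1(\pi_1\sigma(x))=v$, and it is Lipschitz in $v$. □

**Remark 4** *A regular decomposition need not be Lipschitz if $K$ is not a polytope. Let $\Omega$ be the unit disc and $\hat K(x)=\{x\}\times(\Omega+x[-e_1,e_1])$, $0\le x\le1$. The fibres are smooth, so the decomposition is regular. The sections $x\mapsto(x,e_2\pm xe_1)$ are forced at their points with $0<x<1$, and they meet at $x=0$, so (H4) fails. For sets that are not polytopes, we have not decided whether the intersection of two Lipschitz subspaces is Lipschitz. Theorem 2 shows that it is regular.*

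### 3.6 Iterative solution

Every decomposition counted in Theorem 1 can be used to solve (3). Let $W$ be admissible and give $K_I=K/W$ a Euclidean norm. For $\xi\in V$, the function

$$m(x,\xi)=\min_{v\in\hat K(x)}(\xi,v)$$

is affine in $x$. Its gradient $G(\xi)\in D(K_I)$ is a linear function of its values on an affine basis of $K_I$. Hence $G$ has a Lipschitz constant $\tau>0$.

Let $u(x)$ solve (3) on $\hat K(x)$, and put $\xi(x)=Au(x)-f$ and $B(x)=G(\xi(x))$. On $\operatorname{ri}K_I$ this is the operator $T^*_{u(x)}\xi(x)$ of [4], because the nonnegative affine function $y\mapsto(\xi(x),s_{u(x)}(y))-m(y,\xi(x))$ vanishes at $x$.

**Proposition 1** *Let $W$ be admissible and $0<\rho<2\alpha/(\tau\beta)^2$. Let $x^{\nu+1}$ be the orthogonal projection of $x^\nu-\rho B(x^\nu)$ on $K_I$. Then $u(x^\nu)\to\bar u$ for every $x^0\in K_I$.*

**Proof.** We have $(B(x),y-x)=m(y,\xi(x))-m(x,\xi(x))\le(\xi(x),u(y)-u(x))$. Put $d=\|u(x)-u(y)\|$, so that $d\ge\gamma\|x-y\|$. Exchanging $x$ and $y$ and adding gives the first of the estimates

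$$(B(x)-B(y),x-y)\ge\alpha d^2,\qquad\|B(x)-B(y)\|\le\tau\beta d.$$

The second follows from the definition of $\tau$. Together they show that $u$ is Lipschitz, and that

$$\|x-y-\rho(B(x)-B(y))\|^2\le\big(1-\rho(2\alpha-\rho\tau^2\beta^2)\gamma^2\big)\|x-y\|^2.$$

So the iteration converges to a fixed point $x$. There $m(y,\xi(x))\ge m(x,\xi(x))=(\xi(x),u(x))$ for all $y\in K_I$, which is (3). □

### 3.7 Commutation in Hilbert spaces

**Theorem 5** *Let $K$ have arbitrary dimension. Let $\pi_1$ define a Lipschitz decomposition and $\pi_2$ an admissible one. Then the images under $\pi_2$ of two fibres of $\pi_1$ are disjoint or equal; that is, the two equivalence relations commute.*

*If $\pi_3$ is also admissible, (7) holds for the spaces $E_i$ of Lipschitz affine functions that are constant on the fibres of $\pi_i$.*

**Proof.** The symbols $K_I,\hat K,T_v,s_v$ refer to $\pi_1$.

*Step 1: a closed face $F$ that contains $\hat K(x)$ and meets $\hat K(y)$ contains $\hat K(y)$.*

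Put $e=y-x$ and $F_t=F\cap\hat K(x+te)$, which is nonempty for $0\le t\le1$. If $g\in F_t$ and $0<t<1$, then $s_g([x,y])\subset F$, because $F$ is a face. By (H4) and a passage to the limit, this also holds for $t=0$.

Let $\Delta(t)=\sup\{\operatorname{dist}(u,F_t):u\in\hat K(x+te)\}$, so that $\Delta(0)=0$. Given $u'\in\hat K(x+(t+h)e)$, put $u=u'-hT_{u'}e$, and let $g$ be the point of $F_t$ nearest to $u$. Then $g+hT_ge\in F_{t+h}$, and

$$\|u'-g-hT_ge\|\le\|u-g\|+hC\|e\|\,\|u'-g\|.$$

The operators $T_v$ are uniformly bounded by (H4). Hence $\Delta(t+h)\le(1+C'h)\Delta(t)+C'h^2$ for some constant $C'$. Iterating with $h=1/N$ and letting $N\to\infty$ gives $\Delta(1)=0$.

*Step 2: commutation.*

The sets $H(x)=\pi_2\hat K(x)$ are convex and weakly compact. By (H3), the inclusion (H1) is an equality. With (H2), this shows that the support function of $H(x)$ is affine and continuous in $x$.

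Suppose that $v\in\hat K(x)$, $w\in\hat K(y)$ and $\pi_2v=\pi_2w$. Let $\sigma$ be a section of $\pi_2$ through $w$ given by (H3). The continuous affine map $\theta=\pi_1\circ\sigma\circ\pi_2\circ s_v$ sends $K_I$ into itself and $x$ to $y$.

Let $z$ be an extreme point of $K_I$. Then $\hat K(z)$ is a face, and so is $H(z)$, since the proof of $1\Rightarrow2$ in Proposition 2 holds in any dimension. The closed face $\pi_2^{-1}H(z)$ contains $\hat K(z)$ and the point $\sigma(\pi_2s_v(z))$ of $\hat K(\theta z)$. By Step 1, $H(\theta z)\subset H(z)$.

In terms of support functions, this inclusion is a family of continuous affine inequalities in $z$. By the Krein–Milman theorem it holds on all of $K_I$. Thus $H(y)\subset H(x)$, and equality follows by symmetry.

It follows that $M_1E_2\subset E_1\cap E_2$, and likewise for $E_3$. The proof of (7) then applies unchanged. □

## Appendix

Here $K$ has finite dimension. For a subspace $W$ we write $\pi=\pi_W$, $Q=K/W$ and $\hat K(x)=\pi^{-1}(x)$.

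### Properties of admissible subspaces

#### Characterization

The next result is essentially known: see [3] and [7] for polytopes, and [5] for the construction of sections. We prove it in the form that we need.

**Proposition 2** *The following conditions are equivalent.*

1. *$W$ is admissible.*
2. *$\pi$ maps every face of $K$ onto a face of $Q$.*
3. *$M_W\varphi$ is affine for every $\varphi\in E$.*
4. *For every $\varphi\in E$ there is $\eta\in E_W$ such that $\varphi-\eta$ has a common maximizer on $K$ with each element of $E_W$.*

*When they hold, each extreme point of a fibre lies on a section whose image is a face of $K$.*

**Proof.** $1\Rightarrow2$. Let $v$ belong to a face $F$, and let $\pi v$ lie in an open segment $(x,y)$ with $x,y\in Q$. Then $v\in(s_v(x),s_v(y))$. Both endpoints belong to $F$, so $x,y\in\pi F$.

$2\Rightarrow3$. The function $M_W\varphi$ is a concave function of $\pi v$. So some $\eta\in E_W$ majorizes it, with equality on an interior fibre. The image of the face $\{\varphi=\eta\}$ is a face that meets $\operatorname{ri}Q$, hence it is $Q$. Therefore $M_W\varphi=\eta$.

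$3\Leftrightarrow4$. The property of $\varphi-\eta$ in condition 4 says that the image of its set of maximizers has the same support function as $Q$. This means that $M_W\varphi-\eta$ is constant.

$3\Rightarrow1$. Convex combinations of sections are sections, so it suffices to prove the last assertion. We use induction on $\dim K$. The case $W=0$ is trivial.

Let $W\ne0$, and let $v$ be an extreme point of a fibre. It is not interior to that fibre in $v+W$, so it maximizes some $\varphi\in E\setminus E_W$ on the fibre. The set

$$F_\varphi=\{u\in K:\varphi(u)=M_W\varphi(u)\} \tag{8}$$

is then a proper face that contains $v$ and meets every fibre. The maximum of $\psi\in E$ on the fibres of $F_\varphi$ is

$$\lim_{t\downarrow0}\frac{M_W(\varphi+t\psi)-M_W\varphi}{t},$$

which is affine. So the induction hypothesis applies to $F_\varphi$. □

#### Faces, quotients and fibres

Part 3 below parallels the transitivity of the two-ball property proved in [11].

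**Lemma 1** *Let $W$ be admissible.*

1. *For each face $F$, the subspace $W\cap D(F)$ is admissible for $F$.*
2. *A subspace $U\supset W$ is admissible for $K$ if and only if $U/W$ is admissible for $Q$.*
3. *Let $Y$ be an interior fibre. A subspace $U\subset W$ is admissible for $K$ if and only if it is admissible for $Y$.*

**Proof.** Part 1 follows from condition 2 of Proposition 2. Part 2 follows by projecting or composing sections. In part 3, the sections of $\pi_U$ restrict to sections of $Y\to Y/U$.

Conversely, let $U$ be admissible for $Y$ and let $\varphi\in E$. After subtracting an element of $E_U$, we may assume that $\varphi$ has a common maximizer on $Y$ with each $\psi\in E_U$. After subtracting $M_W\varphi\in E_U$, we may also assume that $M_W\varphi=0$.

The nonnegative affine function $M_W\varphi+M_W\psi-M_W(\varphi+\psi)$ vanishes on $Y$, hence on $K$. So $\varphi$ and $\psi$ have a common maximizer on every fibre. On a fibre where $\psi$ reaches $\max_K\psi$, this point maximizes both functions on $K$. Thus condition 4 holds for $U$. □

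#### Sums and lines

**Proposition 3** *If $W_1$ and $W_2$ are admissible, so is $W=W_1+W_2$.*

**Proof.** Let $x\in\operatorname{ri}Q$, $y\in Q$ and $z=\frac12(x+y)$. The compact set $R=\frac12(\hat K(x)+\hat K(y))$ lies in $\hat K(z)$ and meets $\operatorname{ri}K$.

Let $u=\frac12(u'+u'')$ with $u'\in\hat K(x)$ and $u''\in\hat K(y)$, and let $v\in K$ satisfy $v-u\in W_i$. If $s$ is a section of $\pi_i$ through $v$, then

$$v=\tfrac12\big(s(\pi_iu')+s(\pi_iu'')\big)\in R.$$

Any two points of $\hat K(z)\cap\operatorname{ri}K$ are joined within $K$ by finitely many small steps, taken alternately in $W_1$ and $W_2$. So $R$ contains this dense subset of $\hat K(z)$, and $R=\hat K(z)$.

For $\varphi\in E$, the concave function $b(x)=\max_{\hat K(x)}\varphi$ therefore satisfies $b(x)+b(y)=2b(z)$. It follows that $b$ is affine on $\operatorname{ri}Q$, and then, by the same identity, on $Q$. □

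**Lemma 2** *Let $u_0,\dots,u_r$ be distinct extreme points of $K$, and suppose that every line $\mathbb R(u_i-u_j)$, $i\ne j$, is admissible. Then these points are affinely independent.*

**Proof.** The projection along $u_i-u_j$ sends $u_i$ to an extreme point. So its fibre $[u_i,u_j]$ is a face. No three of the points are collinear. No four are coplanar, since they would form a convex quadrilateral whose crossing diagonals are faces.

Project along $L=\mathbb R(u_r-u_0)$. By the preceding observations, $u_0,\dots,u_{r-1}$ have distinct images. These are extreme points of $K/L$, and their differences span admissible lines, by Proposition 3 and Lemma 1. By induction on $r$ they are affinely independent. Hence so are $u_0,\dots,u_r$. □

#### Extension from a maximal face

Let $F$ be a maximal proper face of $K$. A supporting hyperplane at a point of $\operatorname{ri}F$ gives $\ell\in E$ with $\ell\ge0$ and $F=\{\ell=0\}$.

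Let $W$ be admissible and $W'=W\cap D(F)$. If $\pi F=K/W$, then $K/W$ is identified with $F/W'$. In that case $\pi$ becomes a map $K\to F/W'$ that extends the projection of $F$, and we call it an *extension* for $W'$.

**Proposition 4**

1. *If $\pi F\ne K/W$, then $W=W'$.*
2. *If $\dim F=n-1$ and $\dim F/W'=k$, there are at most $k+1$ extensions for $W'$.*
3. *If $\dim F<n-1$, there is at most one extension for $W'$.*

**Proof.** 1. The proper face $\pi^{-1}(\pi F)$ contains $F$, so it equals $F$. Thus the fibre through any $v\in F$ lies in $v+W'$. If $W\ne W'$, take $\varphi\in E_{W'}\setminus E_W$. The proper face $F_\varphi$ of (8) contains $F$ and meets every fibre, so it is strictly larger than $F$. This is a contradiction.

2. Put $Q=F/W'$ and fix an extreme point $v\notin F$. For distinct extensions $\pi_j$, with kernels $W_j$, the points $u_j=\pi_jv$ are extreme in $Q$. Since the extensions agree on the hyperplane spanned by $F$,

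$$\pi_i-\pi_j=\frac{\ell}{\ell(v)}\,(u_i-u_j).$$

So the $u_j$ are distinct. As $W_j\not\subset D(F)$, the linear part of $\pi_i$ maps $W_j$ onto $\mathbb R(u_i-u_j)$. This line is therefore $(W_i+W_j)/W_i$, which is admissible for $Q$ by Proposition 3 and Lemma 1. By Lemma 2 there are at most $k+1$ points $u_j$.

3. Let $\pi_1\ne\pi_2$ be extensions with values in $Q=F/W'$. We prove that $\dim F=n-1$. Let $g$ be the centroid of $Q$, and let $Y=\pi_1^{-1}(g)$, an interior fibre. Denote by $Y_\varepsilon$ the set of extreme points of $Y$ at which $\ell<\varepsilon$.

*(a) For some $\varepsilon>0$ we have $\pi_2=g$ on $Y_\varepsilon$.*

Otherwise there are extreme points $a_j$ of $Y$ with $\ell(a_j)\to0$ and $\pi_2a_j\ne g$. By Proposition 2, $a_j=s_j(g)$ for a section $s_j$ of $\pi_1$ whose image is a face. Passing to a subsequence, $s_j$ converges to a section $s$.

The nonnegative affine function $\ell\circ s$ vanishes at $g$. So $s(Q)\subset F$, and $\pi_2\circ s=\mathrm{id}$. For large $j$, the map $\pi_2\circ s_j$ is therefore injective. Its image is a face of $Q$ of full dimension, hence it is $Q$. An affine bijection of $Q$ fixes the centroid, so $\pi_2a_j=g$. This is a contradiction.

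*(b) Every $\delta\in E$ that vanishes on $F\cup Y_\varepsilon$ is a multiple of $\ell$.*

Let $\delta\ne0$. The sets $F$ and $Y$ meet, and $D(F)+D(Y)=D(K)$. So $\delta$ is nonzero at some extreme point of $Y$, where necessarily $\ell\ge\varepsilon$. Changing its sign, we may assume that it is positive there.

Let $t>0$ be the maximum of $\delta/\ell$ on $Y\cap\{\ell\ge\varepsilon\}$, and put $\chi=\delta-t\ell$. Then $\chi\le0$ at all extreme points of $Y$, hence on $Y$. Moreover, $\chi$ vanishes on $F$ and at a point outside $F$.

Every fibre of $\pi_1$ meets $F$, so the affine function $M_1\chi$ is nonnegative. It vanishes on the interior fibre $Y$, hence everywhere. Thus $\chi\le0$ on $K$, and $\{\chi=0\}$ is a face strictly larger than $F$. By maximality, $\chi=0$.

*(c) Conclusion.*

By (a), a nonzero coordinate of $\pi_2-\pi_1$ vanishes on $F\cup Y_\varepsilon$. By (b), it is a nonzero multiple of $\ell$. Hence $\ell$ vanishes on $Y_\varepsilon$, that is, $Y_\varepsilon\subset F$. Now (b) says that every affine function vanishing on $F$ is a multiple of $\ell$. Therefore $\dim F=n-1$. □

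### Properties of regular subspaces

#### Commutation

**Proposition 5** *Let $W_1$ be regular and $W_2$ admissible, and put $W=W_1+W_2$. Every fibre of $\pi_1$ has direction space $W_1$. Moreover, $M_1\eta=M_W\eta$ for all $\eta\in E_2$. Equivalently,*

$$\pi_2\big(K\cap(v+W_1)\big)=\pi_2\big(K\cap(v+W)\big)\qquad\forall v\in K. \tag{9}$$

**Proof.** A function $\varphi$ is constant on a fibre exactly when $\varphi$ and $-\varphi$ have a common maximizer there. So all the fibres have the direction space of an interior fibre, which is $W_1$.

The identities $M_1\eta(v)=M_W\eta(v)$, $\eta\in E_2$, express (9) through support functions. Both sides are affine in $v$, by Propositions 2 and 3. So we may assume that $v$ is extreme. Then $\pi_1v$ is extreme, and $Y=K\cap(v+W_1)$ is a face. Hence $\pi_2Y$ is a face of $K/W_2$, with affine hull $(v+W)/W_2$. It equals the intersection of $K/W_2$ with that affine hull, which is (9). □

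#### Relation with the Lipschitz hypothesis

**Proposition 6** *Every Lipschitz subspace is regular. If $K$ is a polytope, every regular subspace is Lipschitz.*

**Proof.** Let $W$ be Lipschitz, and let $v$ maximize $\varphi\in E$ on its fibre. The convex set $F_\varphi$ of (8) contains $v$ and meets every fibre. So $v$ is a limit of points $v_j\in F_\varphi$ with $\pi v_j\in\operatorname{ri}Q$.

The nonnegative affine function $(M_W\varphi-\varphi)\circ s_{v_j}$ vanishes at $\pi v_j$, hence on $Q$. Passing to the limit, $s_v(Q)\subset F_\varphi$. If $v$ also maximizes $\psi$ on its fibre, then $s_v(y)$ is a common maximizer on $\hat K(y)$ for every $y$. So $W$ is regular.

Now let $K$ be a polytope and let $W$ be regular. A convex cone of linear forms on $W$ lies in a normal cone of a fibre exactly when the support function is additive on it. This happens when any two of its elements have a common maximizer. So all the fibres have the same normal fan, and we can label their faces in the same way.

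Each labelled vertex is an affine function of $x$. Indeed, the forms $\varphi$ in its normal cone span all linear forms, and their values at the vertex are given by $M_W\varphi$. Hence the mean $b_\Gamma(x)$ of the vertices of the face with label $\Gamma$ is a section.

The barycentric subdivision of the fibre gives a unique convex combination

$$v=\sum_\Gamma\lambda_\Gamma(v)\,b_\Gamma(\pi v)$$

supported on a chain of faces. Put $s_v=\sum_\Gamma\lambda_\Gamma(v)b_\Gamma$, a section through $v$.

For each maximal chain of faces, the corresponding simplex is nondegenerate for all $x\in Q$. So the barycentric coordinates of $v$ with respect to it are smooth functions on $K$. The map $\lambda$ agrees with these finitely many smooth maps on closed sets that cover the convex set $K$. Hence $\lambda$ is Lipschitz, and so is $v\mapsto s_v$. □
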